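# Retrieving the ground state of spin glasses on general lattices: The optimal temperature can lie in any prescribed interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of the ground state of an Ising spin glass from thermal averages of a copy with noisy interactions. The interactions are independent Gaussian variables of mean unity and variance $\sigma^2$, and the noise is Gaussian of variance $\gamma^2>0$. For $\sigma=0$, the overlap $M(T)$ with the true ground state is known to peak at $T=\gamma^2$ on every lattice. For $\sigma>0$, a mean-field calculation by Nishimura, Nishimori, Ochoa, and Katzgraber places the peak at $\sigma^2+\gamma^2$. We prove that no lattice-independent formula exists for any $\sigma>0$. Every continuous function from $[0,\infty)$ to $[-1,1]$ that vanishes at infinity is a uniform limit of overlaps of finite lattices with two- and three-body interactions. For $\sigma=0$, such a function is a limit of overlaps exactly when it obeys the known inequality $|M(T)|\le M(\gamma^2)$. For $\sigma>0$, even with pair interactions, the optimal temperature can follow any continuous function of $\gamma$ to any accuracy on a compact interval of positive noise strengths. The lattices are specially constructed, with no bound on their coordination numbers.

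## I. INTRODUCTION

An analog device for quantum annealing [1] realizes the interactions of an Ising Hamiltonian only approximately. Even a perfect annealing run therefore returns the ground state of a disturbed Hamiltonian. It is natural to ask whether another way of reading the device comes closer to the intended state.

The theory of error-correcting codes [2] answers this question when the intended interactions are uniform and ferromagnetic. One should read the sign of each local magnetization at the Nishimori temperature [3–6]. The prescription is optimal whatever the lattice and the range of interactions. Finite-temperature decoding has also been demonstrated on annealing hardware [7].

Nishimura, Nishimori, Ochoa, and Katzgraber [8] extended the problem to intended interactions that are themselves random. They found an optimal finite temperature numerically on ladders with two- and three-body interactions. A replica-symmetric calculation gave $T_{\rm opt}=\sigma^2+\gamma^2$, where $\sigma^2$ and $\gamma^2$ are the variances of the interactions and of the noise. They observed that $T_{\rm opt}(\gamma)$ varies with the lattice, and they asked for analytical results under general conditions, particularly a formula for $T_{\rm opt}$ beyond mean-field theory. A sequel treats a transverse field by numerical and mean-field methods [9].

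In the present paper we determine what can be said about the overlap curve on a general lattice. For $\sigma=0$, the classical inequality is the only restriction, up to uniform approximation on bounded temperature ranges. For every $\sigma>0$, however small, no restriction remains. Thermal noise can turn almost complete failure into almost perfect retrieval at any chosen positive temperature, and it can also do the reverse.

Our construction uses the classical decoration transformation [10]. Decorated bonds have long served to produce multiple transitions [11], and series and parallel compositions are a standard way to tune effective couplings [12]. Spin models with freely chosen couplings are known to simulate arbitrary classical Hamiltonians [13]. Here no coupling can be chosen: all have the same Gaussian law, and only the lattice is at our disposal. Related work concerns the signs of averaged correlations [14] and the shapes of ferromagnetic phase boundaries compatible with gauge symmetry [15].

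Section II defines the problem and states the results. Section III introduces effective fields, and Sec. IV uses them to reverse an inferred spin in a chosen temperature window. The theorems are proved in Sec. V and discussed in Sec. VI. Two technical constructions are given in the Appendixes.

## II. FORMULATION OF THE PROBLEM

A *lattice* is a finite set of $N$ Ising spins with a family of distinct nonempty subsets $A$. Writing $S_A=\prod_{i\in A}S_i$, the original and noisy Hamiltonians are
$$
H=-\sum_A J_AS_A,\qquad \tilde H=-\sum_A\tilde J_AS_A,\qquad \tilde J_A=J_A+\gamma z_A. \tag{1}
$$
The variables $J_A\sim\mathcal N(1,\sigma^2)$ and $z_A\sim\mathcal N(0,1)$ are all independent, and $\mathbb E$ is the average over them. A *pair lattice* has $|A|\le2$. Equivalently, it is a simple graph with one additional spin fixed to $+1$, which removes the global spin-flip symmetry.

Let $\langle\cdot\rangle_T$ be the thermal average for $\tilde H$ at $T=1/\beta$, defined at $T=0$ by continuity. Let $\mathcal S^{(0)}_i$ be the sign of the zero-temperature average of $S_i$ for $H$, with $\operatorname{sgn}0=0$. The overlap of Ref. [8] is
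$$
M(T)=\frac1N\sum_{i=1}^N\mathbb E\big[\mathcal S_i^{(0)}\operatorname{sgn}\langle S_i\rangle_T\big]. \tag{2}
$$
It corresponds to an average Hamming distance $N(1-M)/2$. We write $M(\gamma,T)$ when $\gamma$ varies, and we put
$$
T_{\rm N}=\sigma^2+\gamma^2 .
$$
Gauge symmetry gives $\mathbb E\operatorname{sgn}\langle S_i\rangle_T=\mathbb E[\langle S_i\rangle_{T_{\rm N}}\operatorname{sgn}\langle S_i\rangle_T]$ on every lattice [4,6]. It follows that
$$
|M(T)|\le M(T_{\rm N})\qquad\text{if }\sigma=0. \tag{3}
$$

**Theorem 1.** *Fix $\gamma>0$. Let $\mu:[0,\infty)\to[-1,1]$ be continuous, with $\mu(T)\to0$ as $T\to\infty$.*

*(a) If $\sigma>0$, then for every $\epsilon>0$ there is a lattice with only two- and three-body interactions such that*
$$
\sup_{T\ge0}|M(T)-\mu(T)|\le\epsilon. \tag{4}
$$
*If $\mu$ vanishes on $[T_{\rm N},\infty)$, a pair lattice can be used instead.*

*(b) If $\sigma=0$, lattices with two- and three-body interactions satisfying (4) exist for every $\epsilon>0$ if and only if $|\mu(T)|\le\mu(T_{\rm N})$ for all $T$.*

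For example, let $\sigma>0$, $T_*\ge0$ and $\delta>0$. There is a lattice with $M(T_*)\ge1-\epsilon$ and with $|M(T)|\le\epsilon$ whenever $|T-T_*|\ge\delta$. Retrieval is then almost perfect at $T_*$ and essentially a guess outside the window. The choice $T_*=0$ is allowed. There is also a lattice with $M(0)\ge1-\epsilon$ and $M(T_{\rm N})\le-1+\epsilon$, on which the mean-field temperature gets almost every spin wrong.

If the height of the curve is left free, pair interactions suffice at all temperatures, and the dependence on the noise can be prescribed too.

**Theorem 2.** *Fix $\sigma>0$ and a compact interval $\Gamma\subset(0,\infty)$. Let $\mu$ be a continuous real function on $\Gamma\times[0,\infty)$ that tends to zero as $T\to\infty$, uniformly in $\gamma$. For every $\epsilon>0$ there are a constant $c>0$ and a pair lattice such that*
$$
|M(\gamma,T)-c\,\mu(\gamma,T)|\le c\,\epsilon\qquad(\gamma\in\Gamma,\ T\ge0). \tag{5}
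$$
*In particular, let $\tau:\Gamma\to[0,\infty)$ be continuous and let $\delta>0$. There is a pair lattice on which, for every $\gamma\in\Gamma$, an optimal temperature exists and every optimal temperature lies within $\delta$ of $\tau(\gamma)$.*

## III. ANALYSIS OF EFFECTIVE FIELDS

### A. Gadgets

Fix a large finite $T_{\max}$ and put $\Theta=\Gamma\times[0,T_{\max}]$. For Theorem 1, $\Gamma$ is a single point. Unless one temperature is specified, convergence of random variables means convergence in probability, with the probability of a deviation tending to zero uniformly on $\Theta$.

A *gadget* $G$ is a system of the form (1) with a distinguished terminal spin $S_0$, which must be a product of some of the $S_A$. In a gadget a set $A$ may occur several times, with independent couplings. Such repetitions are removed in Appendix B. A *pair gadget* has $|A|\le2$. The simplest gadget is the *single bond*, with Hamiltonian $-JS_0$.

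Let $Z_\pm$ be the noisy partition function restricted to $S_0=\pm1$. The *field* of the gadget is
$$
u(T)=\frac T2\ln\frac{Z_+}{Z_-},\qquad\text{so that}\qquad\langle S_0\rangle_T=\tanh\beta u .
$$
It is continuous in $(\gamma,T)$ down to $T=0$, and $|u|\le\sum_A|\tilde J_A|$. Let $v$ be the zero-temperature field computed from the original couplings. We define
$$
g_G=\mathbb E\operatorname{sgn}u,\qquad M_G=\mathbb E[\operatorname{sgn}v\,\operatorname{sgn}u].
$$

At each point of $\Theta$ we have $u\ne0$ almost surely. For $T>0$, the field is analytic in the couplings and is positive when they are all large. For $T=0$, a zero requires equal energies of two configurations that differ in some $S_A$. The latter argument also gives $v\ne0$ almost surely if $\sigma>0$, while $v>0$ if $\sigma=0$.

Consequently $g_G$ and $M_G$ are continuous. Dini's theorem for upper semicontinuous functions also gives
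$$
\lim_{\eta\to0}\ \sup_\Theta\ \mathbb P(|u|\le\eta)=0. \tag{6}
$$
A perturbation of $u$ that tends to zero thus changes its sign with uniformly vanishing probability.

A gadget can be placed on a product $S_A$ by substituting $S_A$ for its terminal. Summing over its other spins leaves the coupling $uS_A$. A pair gadget is placed on $S_iS_j$ by identifying its terminal with $S_i$ and its fixed spin with $S_j$. This has the same effect and uses only pair interactions. Different copies always carry independent couplings.

In the *parallel* composition $G_1\parallel G_2$, both gadgets are placed on $S_0$ and their fields add. By Chebyshev's inequality, the field of $n$ parallel copies, divided by $n$, converges to $\mathbb Eu$.

In the *series* composition $G_1\circ G_2$, the gadgets are placed on $S_0x$ and on $x$, where $x$ is a new spin. Their fields combine by
$$
a\star b=T\operatorname{artanh}(\tanh\beta a\tanh\beta b)=\frac12\int_{a-b}^{a+b}\tanh\beta y\,dy .
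$$
Signs multiply under $\star$, so both $g_G$ and $M_G$ multiply in series. Moreover,
$$
\min(|a|,|b|)-\tfrac T2\ln2\le|a\star b|=|a|\star|b|\le\min(|a|,|b|). \tag{7}
$$
For $a,b>0$, the quantity $a\star b$ is nondecreasing in each argument, is strictly decreasing in $T$, and tends to $a$ as $b\to\infty$.

### B. Chains

An *$L$-chain* consists of $L$ single bonds in series. Given $|\tilde J|$, the mean of $\operatorname{sgn}\tilde J$ is $\tanh(|\tilde J|/T_{\rm N})$. Hence an $L$-chain has $\mathbb Eu>0$, and this mean is strictly decreasing in $T$ if $L\ge2$. Likewise $\mathbb Ev>0$.

For any gadget at $T>0$ we use the notation
$$
h=\beta u,\qquad t=\tanh h,\qquad m=\mathbb Et,\qquad q=\mathbb Et^2,\qquad a_p=\mathbb E|t|^p .
$$
For a single bond, $m=\mathbb E[\tanh(\beta\tilde J)\tanh(\tilde J/T_{\rm N})]$. Thus $m$ and $q$ are positive and strictly decreasing in $T$, and
$$
\operatorname{sgn}(m-q)=\operatorname{sgn}(T-T_{\rm N})\qquad\text{for a single bond.} \tag{8}
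$$

**Lemma 1.** *(a) Let $h_1,\dots,h_L$ be independent copies of a random variable that has all moments and is not almost surely zero. Put $t_j=\tanh h_j$, $Y=\prod_jt_j$ and $h=\operatorname{artanh}Y$, and let $m,q,a_3$ refer to $t_1$. Then $a_3<q$, $|h-Y|\le|h|^3$, and*
$$
\mathbb Eh=m^L+O(a_3^L),\qquad\mathbb Eh^2=q^L+O(a_3^L),\qquad\mathbb E|h|^3=O(a_3^L).
$$
*(b) For an $L$-chain at $T=0$, the mean $\mathbb Eu$ is exponentially small in $L$, while $\mathbb Eu^2\asymp L^{-2}$ and $\mathbb E|u|^3\asymp L^{-3}$.*

*Proof.* (a) We have $a_3<q$ because $|t_1|<1$. The power series of $\operatorname{artanh}$ gives $|h-Y|\le Y^2|h|\le|h|^3$, and hence $|h^2-Y^2|\le2h^4$. Convexity gives $|h|\le|h_1||t_2\cdots t_L|$. Therefore $\mathbb E(|h|^3+h^4)=O(a_3^L)$, and the estimates follow.

(b) Here $u=\min_j|\tilde J_j|\prod_j\operatorname{sgn}\tilde J_j$. Thus
$$
0\le\mathbb Eu=\int_0^\infty\big[\mathbb P(\tilde J>y)-\mathbb P(\tilde J<-y)\big]^Ldy\le\mathbb P(\tilde J>0)^{L-1}\,\mathbb E|\tilde J| .
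$$
Also $\mathbb E|u|^p=\int_0^\infty py^{p-1}\mathbb P(|\tilde J|>y)^Ldy\asymp L^{-p}$, because the Gaussian density is positive at zero. ∎

**Lemma 2.** *Fix $\gamma$ and $T$.*

*(a) If $T>T_{\rm N}$, every positive constant is a limit in probability of fields of gadgets.*

*(b) Suppose that $T=0$, or that $T>0$ and some gadget has $|m|<q$. Then some gadget has $\mathbb Eu(T)<0$. For $T<T_{\rm N}$ there is such a pair gadget. If $\sigma>0$, there is also a pair gadget with $\mathbb Ev<0$.*

*Proof.* (a) Put $\lfloor b/m^L\rfloor$ $L$-chains in parallel. By (8) and Lemma 1, the mean of $\beta u$ tends to $b$ and its variance tends to zero.

(b) For $T>0$, put $L$ copies of the given gadget in series, and put $\lfloor b/q^L\rfloor$ such series in parallel. Lemma 1 and Lyapunov's central limit theorem show that $\beta u$ converges in law to $\mathcal N(0,b)$. For $0<T<T_{\rm N}$, the single bond can be used, by (8). At $T=0$, Lemma 1(b) gives centered Gaussian limits of any variance in the same way.

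We can therefore choose gadgets whose fields, divided by $n^2$, converge in law to $\mathcal N(0,1)$. Let $X_1,X_2$ be two independent such fields. Let $B_1,B_2,B_3$ each be a sum of $n$ single bonds. Form the bridge
$$
-\tilde H=X_1x+X_2\,yS_0+B_1\,xS_0+B_2\,y+B_3\,xy .
$$
With $e_k=\operatorname{sgn}X_k$, the first two terms force $x=e_1$ and $y=e_2S_0$ as $n\to\infty$. Hence
$$
u/n-(e_1+e_2+e_1e_2)\to0 .
$$
The bracket equals $3$ with limiting probability $1/4$ and equals $-1$ otherwise.

Put the bridge in series with one single bond $\tilde J$. The resulting field is bounded by $|\tilde J|$, and its difference from $\tilde J\operatorname{sgn}u$ tends to zero. Its mean therefore tends to $-1/2$.

The assertion about $v$ is the case $T=0$, with variance $\sigma^2$ in place of $T_{\rm N}$. ∎

At a fixed $T>T_{\rm N}$, an *extended gadget* is one that may also contain nonrandom positive couplings. By Lemma 2(a), its field is a limit in probability of fields of ordinary gadgets.

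### C. Control of the original ground state

The next lemma fixes the original ground-state spin while leaving the inferred spin almost unchanged.

**Lemma 3.** *Let $\sigma>0$ and let $G$ be a gadget. Both $g_G$ and $-g_G$ are uniform limits on $\Theta$ of functions $M_{G'}$. If $G$ is a pair gadget, so are the $G'$.*

*Proof.* With $\gamma_1=\min\Gamma$, choose
$$
\frac1{2(\sigma^2+\gamma_1^2)}<\ell<\frac1{2\sigma^2}.
$$
Let $W$ consist of $\lceil e^{\ell K}\rceil$ links in series, each link being $K$ parallel single bonds. We let $K\to\infty$.

For fixed $C<K$, the original coupling of a link is below $C$ with probability at most $e^{-(K-C)^2/(2K\sigma^2)}$. A union bound gives $v_W\to+\infty$.

For fixed $\eta\in(0,1)$, the noisy coupling of a link lies in $[0,\eta]$ with probability at least $\eta(2\pi KT_{\rm N})^{-1/2}e^{-K/(2T_{\rm N})}$. With probability tending to one, some link does so. By (7), $u_W\to0$.

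It follows from (6) that $M_{G\parallel W}\to g_G$. Now let $Q$ consist of $K$ parallel copies of a pair gadget with $\mathbb Ev<0$. Then $Q\circ W$ has $v\to-\infty$ and $u\to0$. Hence $M_{G\parallel(Q\circ W)}\to-g_G$. ∎

## IV. REVERSAL OF THE INFERRED SPIN

In this section $\gamma$ is fixed and $T_{\max}>2T_{\rm N}$. Open sets and neighborhoods are relative to $[0,T_{\max}]$.

Call a compact interval $I$, possibly a single point, *$\epsilon$-reversible* if the following holds. For every open $V\supset I$ and every $\delta>0$, some gadget satisfies
$$
g_G\le-1+\epsilon\ \text{ on }I,\qquad g_G\ge1-\delta\ \text{ on }[0,T_{\max}]\setminus V. \tag{9}
$$

**Proposition 4.** *Let $\epsilon>0$ and $T_0\in[0,T_{\max}]\setminus\{T_{\rm N}\}$. There is an interval $U$ all of whose compact subintervals are $\epsilon$-reversible, and which is a neighborhood of $T_0$ if $T_0\ne2T_{\rm N}$. For $T_0=2T_{\rm N}$, it has the form $[T_0,T_0+\rho)$ with $\rho>0$. Pair gadgets suffice if $T_0<T_{\rm N}$.*

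The point $T_{\rm N}$ must be excluded, since the gauge identity gives $g_G(T_{\rm N})\ge0$.

### A. Temperatures below $2T_{\rm N}$

Above $T_{\rm N}$, a single bond does not meet the hypothesis of Lemma 2(b). Appendix A constructs a substitute.

**Lemma 5.** *If $T_{\rm N}<T<2T_{\rm N}$, some gadget has $|m|<q$.*

*Proof of Proposition 4 for $T_0<2T_{\rm N}$.* Lemmas 2 and 5 give a gadget $Q_0$ with $\mathbb Eu(T_0)<0$. It is a pair gadget if $T_0<T_{\rm N}$. Let $U$ be a neighborhood on which this mean stays negative. Take a compact interval $I\subset U$ and an open $V\supset I$.

The mean field $\phi(T)$ of a 2-chain is positive, continuous and strictly decreasing. We can thus choose $0<b_1<b_2$ such that $b_1<\phi<b_2$ on $I$ and $\phi\notin[b_1,b_2]$ outside $V$. Rounding multiplicities to integers, define three gadgets:

- $G_1$ consists of $n$ 2-chains and $nb_1$ single bonds, all in parallel.
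- $G_2$ consists of $2n$ parallel 2-chains, in series with $n(b_1+b_2)$ parallel single bonds.
- $Q$ consists of $n^2$ parallel copies of $Q_0$.

By (7), the fields of the first two satisfy $u_1/n\to\phi+b_1$ and $u_2/n\to\min(2\phi,b_1+b_2)>0$. Therefore
$$
(u_1-|u_2|)/n\to\max(b_1-\phi,\ \phi-b_2). \tag{10}
$$
The limit is negative on $I$ and positive outside $V$. By compactness, it is bounded away from zero on both sets.

Let $G=G_1\parallel(Q\circ G_2)$. Its field is always at least $u_1-|u_2|$, so $g_G\to1$ uniformly outside $V$. On $I$ we have $u_Q/n\to-\infty$, so the field of $G$ divided by $n$ has the limit (10). Thus $g_G\to-1$ uniformly on $I$. ∎

### B. Temperatures from $2T_{\rm N}$ upward

Here we exploit the fact that the decoder reads only a sign. A very weak field suffices, provided that it is usually negative.

**Lemma 6.** *If $T>T_{\rm N}$, there are gadgets with $\mathbb P(u(T)<0)$ arbitrarily close to one.*

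*Proof.* Let $Y$ be the terminal magnetization of an $L$-chain. We first find $L$ and $\lambda\ge1$ such that
$$
\mathbb E\ln|1+\lambda Y|<0. \tag{11}
$$
For a single bond, $0<m<a_1$. Fix $\alpha\in(1,3/2)$ with $m<a_\alpha$. We also have $a_{3/2}<a_\alpha$.

Put $r(y)=\ln|1+y|-y$. The standard Mellin integrals are
$$
\int_0^\infty\frac{r(y)}{y^{\alpha+1}}dy=\frac{\pi}{\alpha\sin\pi\alpha},\qquad
\int_0^\infty\frac{r(-y)}{y^{\alpha+1}}dy=\frac{\pi\cos\pi\alpha}{\alpha\sin\pi\alpha}.
$$
Since $\sin\pi\alpha<0$ and $\mathbb E[|Y|^\alpha\operatorname{sgn}Y]=(\mathbb E[|t|^\alpha\operatorname{sgn}t])^L\ge0$, they imply
$$
\int_0^\infty\frac{\mathbb E\,r(\lambda Y)}{\lambda^{\alpha+1}}d\lambda\le-c_\alpha a_\alpha^L,\qquad c_\alpha=\frac{\pi(1+\cos\pi\alpha)}{2\alpha|\sin\pi\alpha|}>0 .
$$
On $(0,1)$ we have $\lambda^{-\alpha-1}\le\lambda^{-5/2}$. That part of the integral is therefore at most $Ca_{3/2}^L$ in absolute value, where $C=\int_{\mathbb R}|y|^{-5/2}|r(y)|dy<\infty$. Hence
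$$
\int_1^\infty\frac{\mathbb E\ln|1+\lambda Y|}{\lambda^{\alpha+1}}d\lambda\le\frac{m^L}{\alpha-1}-c_\alpha a_\alpha^L+Ca_{3/2}^L .
$$
The right side is negative for large $L$, which proves (11).

Now place independent $L$-chains, with magnetizations $Y_1,\dots,Y_k$, on spins $x_1,\dots,x_k$. Add to $-\beta\tilde H$ the term
$$
\eta S_0\Big[\prod_{j=1}^k(1+\lambda x_j)-1\Big].
$$
Its expansion has only positive coefficients, so this is an extended gadget. As $\eta\downarrow0$,
$$
\beta u/\eta\to\prod_{j=1}^k(1+\lambda Y_j)-1 .
$$
By (11) and the law of large numbers, the right side tends to $-1$ almost surely as $k\to\infty$. Choose $k$ large and then $\eta$ small. Finally, replace the nonrandom couplings using Lemma 2(a). ∎

To confine this weak field to a window, we need gadgets that switch off at a chosen temperature without changing sign.

**Lemma 7.** *For each $T_*\ge2T_{\rm N}$ there is a sequence of gadgets with the following properties. With probability tending to one, $u(T)$ is positive and nonincreasing on $[0,\infty)$. In probability, $u(T)\to\infty$ for each $T<T_*$, and $u(T_*)\to0$.*

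*Proof.* Let $X\sim\mathcal N(K,KT_{\rm N})$ be the field of $K$ parallel single bonds. Put $\beta_*=1/T_*$ and $\omega=\mathbb Ee^{-2\beta_*X}\le1$. Take $L=\lceil K^{1/4}/\omega\rceil$ such links in series, with fields $X_j$.

Under the measure weighted by $e^{-2\beta_*X}/\omega$, the variable $X$ is Gaussian with mean $K(1-2\beta_*T_{\rm N})\ge0$ and density $O(K^{-1/2})$. This change of measure gives
$$
\begin{aligned}
L\,\mathbb P(X\le0)&=O(K^{-1/4}),\\
L\,\mathbb E[e^{-2\beta X};X>0]&=O(K^{-1/4})\qquad\text{for each }\beta>\beta_*,\\
L\,\mathbb E[e^{-2\beta_*X};X>0]&\ge K^{1/4}/2 .
\end{aligned}
$$
By the first line, all $X_j$ are positive with probability tending to one. In that case $u(T)$ is positive and nonincreasing, by the properties of $\star$.

For $y>0$ we have $e^{-2y}\le1-\tanh y\le2e^{-2y}$. The second line therefore gives $\prod_j\tanh\beta X_j\to1$ for $\beta>\beta_*$.

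The sum $\sum_je^{-2\beta_*X_j}\mathbf 1_{X_j>0}$ has independent terms in $[0,1]$, so its variance is at most its mean. By the third line it diverges in probability. Hence $\prod_j\tanh\beta_*X_j\to0$. ∎

*Proof of Proposition 4 for $T_0\ge2T_{\rm N}$.* By Lemma 6 and continuity in $T$, there are a gadget $Q$, a number $\eta>0$ and a neighborhood $U$ of $T_0$ such that
$$
\mathbb P(u_Q\le-\eta\text{ throughout }U)>1-\epsilon/4 .
$$
Replace $U$ by its intersection with $[2T_{\rm N},\infty)$. Let $I=[T_1,T_2]\subset U$ and let $V\supset I$ be open. Choose a small $\rho>0$ such that $V$ contains all points of $[0,T_{\max}]$ within $\rho$ of $I$.

First choose $G_1$ from Lemma 7 with $T_*=T_1$. With probability as close to one as desired, its field is positive and nonincreasing, and
$$
u_1(T_1-\rho)>\sup_T|u_Q(T)|,\qquad u_1(T_1)<\eta/2 .
$$
With $G_1$ fixed, choose $G_2$ with $T_*=T_2+\rho$. Again with probability as close to one as desired, its field is positive and nonincreasing, and
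$$
u_2(T_2+\rho)<u_1(T_{\max}),\qquad \eta\star u_2(T)>\eta/2\quad(T\le T_2).
$$

Consider $G=G_1\parallel(Q\circ G_2)$, whose field is $u_1+u_Q\star u_2$. On the last two events, (7) shows that this field is positive for $T\le T_1-\rho$ and for $T_2+\rho\le T\le T_{\max}$. This holds whatever the sign of $u_Q$. If in addition $u_Q\le-\eta$ on $U$, the field is negative on $I$. This proves (9). ∎

## V. CONSTRUCTION OF THE OVERLAP CURVE

A gadget controls one spin, whereas Eq. (2) averages over all spins and allows no repeated interactions. The following lemma, proved in Appendix B, makes the passage to lattices.

**Lemma 8.** *Let $\sigma\ge0$ and $\epsilon>0$, and let $\mu(\gamma,T)\to0$ as $T\to\infty$, uniformly on $\Gamma$. Suppose that for every $T_{\max}$ some convex combination of functions $M_G$ lies within $\epsilon$ of $\mu$ on $\Theta$. Then some lattice with two- and three-body interactions has $|M-\mu|\le2\epsilon$ on $\Gamma\times[0,\infty)$. If the gadgets are pair gadgets, there is also such a pair lattice.*

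### A. Proof of Theorem 1

Put $\Omega=[0,T_{\max}]\setminus\{T_{\rm N}\}$. For the assertion about pair lattices, put $\Omega=[0,T_{\rm N})$ instead and use only pair gadgets. In either case $\mu$ is constant on $\Omega^c=[0,T_{\max}]\setminus\Omega$.

We claim that every finite signed measure $\nu$ on $[0,T_{\max}]$ satisfies
$$
\sup_G\int g_G\,d\nu\ \ge\ |\nu|(\Omega)+\nu(\Omega^c). \tag{12}
$$
Let $E\subset\Omega$ be the negative set in a Hahn decomposition of $\nu$ on $\Omega$. The right side of (12) is $\int(1-2\cdot\mathbf 1_E)\,d\nu$.

Fix $\eta>0$. By regularity, choose a compact $C\subset E$ and an open $O\supset C$ with $|\nu|(E\setminus C)<\eta$ and $|\nu|(O\setminus C)<\eta$. We may also require $C$ to miss $(2T_{\rm N}-\rho,2T_{\rm N})$ for some $\rho>0$, since the measure of this interval tends to zero with $\rho$.

The intervals supplied by Proposition 4 are then neighborhoods relative to $C$. Shrink them into $O$, take a finite subcover of $C$, and split its union into disjoint intervals, each contained in a member of the subcover. Shrinking these slightly gives disjoint compact $\eta$-reversible intervals $I_1,\dots,I_k$ with
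$$
|\nu|\Big(E\,\triangle\,\bigcup_jI_j\Big)<3\eta .
$$

Choose disjoint open sets $V_j\supset I_j$ with $\sum_j|\nu|(V_j\setminus I_j)<\eta$. Put the corresponding gadgets (9) in series, with $\delta=\eta/k$. If $k=0$, use many parallel single bonds instead. The resulting $g_G$ is within $2\eta$ of $1-2\cdot\mathbf 1_E$, except on a set of $|\nu|$-measure at most $4\eta$. Letting $\eta\to0$ proves (12).

Let $\mathcal K$ be the closed convex hull of the functions $M_G$ in $C[0,T_{\max}]$. If $\sigma>0$, then $\mathcal K$ contains all $\pm g_G$, by Lemma 3. Applying (12) to $\nu$ and to $-\nu$ gives
$$
\sup_{f\in\mathcal K}\int f\,d\nu\ \ge\ |\nu|(\Omega)+|\nu(\Omega^c)|\ \ge\ \int\mu\,d\nu .
$$
The Hahn–Banach theorem now gives $\mu\in\mathcal K$. Lemma 8 proves part (a).

If $\sigma=0$, then $M_G=g_G$. Also $0\in\mathcal K$, because an $L$-chain has $g_G=(\mathbb E\operatorname{sgn}\tilde J)^L$. Put $s=|\nu|(\Omega)+\nu(\{T_{\rm N}\})$. If $|\mu|\le\mu(T_{\rm N})\le1$, then
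$$
\int\mu\,d\nu\le\mu(T_{\rm N})\,s\le\max(0,s)\le\sup_{f\in\mathcal K}\int f\,d\nu .
$$
Again $\mu\in\mathcal K$, and Lemma 8 applies. The necessity in part (b) is Eq. (3). ∎

### B. Proof of Theorem 2

Let $g_0=\mathbb E\operatorname{sgn}\tilde J$ be the function $g_G$ of a single bond. For $L\ge2$, let $g_L$ be that of a single bond in parallel with an $L$-chain. If $u_L$ is the field of the chain, then
$$
g_L=\mathbb EF(u_L),\qquad F(y)=\mathbb E\operatorname{sgn}(\tilde J+y).
$$
Since $|u_L|\le\beta|\tilde J_1\tilde J_2|$, these functions extend continuously to $\Gamma\times[0,\infty]$, with $g_L=g_0$ at $T=\infty$.

We show that they separate the points of this compact set. The function $g_0$ is positive and strictly decreasing in $\gamma$, so it remains to separate temperatures at fixed $\gamma$. We have $F'(0)>0$ and $F''(0)=-F'(0)/T_{\rm N}$, and $F'''$ is bounded. Thus
$$
g_L-g_0=F'(0)\Big(\mathbb Eu_L-\frac{\mathbb Eu_L^2}{2T_{\rm N}}\Big)+O(\mathbb E|u_L|^3).
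$$
Lemma 1 and Eq. (8) give three cases as $L\to\infty$:

- If $0\le T<T_{\rm N}$, the difference is eventually negative and $|g_L-g_0|^{1/L}\to q(T)$, where $q(0)=1$.
- If $T_{\rm N}\le T<\infty$, it is eventually positive and $|g_L-g_0|^{1/L}\to m(T)$.
- If $T=\infty$, it is zero.

Since $m$ and $q$ are strictly decreasing, the sequence $(g_L)$ determines $T$.

By the Stone–Weierstrass theorem, some nonzero polynomial without constant term in $g_0,g_2,g_3,\dots$ lies within $\epsilon/3$ of $\mu$ on $\Gamma\times[0,\infty]$. Products correspond to series compositions, so the polynomial has the form $\sum_jc_jg_{G_j}$ with pair gadgets $G_j$.

Set $c=1/\sum_j|c_j|$, which does not depend on $T_{\max}$. By Lemma 3, for every $T_{\max}$ some convex combination of functions $M_G$ of pair gadgets lies within $c\epsilon/2$ of $c\mu$ on $\Theta$. Lemma 8 gives (5).

For the last assertion, take $\mu=\max(0,1-|T-\tau(\gamma)|/\delta)$ and $\epsilon=1/3$. Then $M\ge2c/3$ at $T=\tau(\gamma)$, while $M\le c/3$ for $|T-\tau(\gamma)|\ge\delta$. The maximum is attained because $M$ is continuous. Indeed, each spin either is a product of interactions, and hence the terminal of a gadget, or has zero magnetization by symmetry. ∎

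## VI. CONCLUSION

We have characterized the continuous curves vanishing at infinity that can be approximated by overlaps on general lattices. For uniform original interactions, the gauge inequality is the only constraint. For random original interactions there is none. The gain from thermal noise found in Ref. [8] can therefore be made almost as large as the range of $M$ permits, or arbitrarily small. Any formula for the optimal temperature must use information about the lattice.

The construction also shows why the mean-field argument does not extend. That argument factorizes the overlap into an average for the original system and one for the noisy system, and then maximizes the second factor at $T_{\rm N}$. The same factorization holds approximately at most sites of our lattices. By Lemma 3, however, the first factor can be near $+1$ at some sites and near $-1$ at others, although every interaction has positive mean. Averaging over sites then removes the constraint at $T_{\rm N}$.

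Our lattices are very large and inhomogeneous, and they depend on the disorder parameters. They do not conflict with the numerical results for ladders. Since the theorems locate a maximum only within an arbitrarily small window, they do not decide whether it can occur exactly at $T=0$. We also leave open which curves are possible at bounded coordination number, and whether pair interactions suffice for all of Theorem 1.

## APPENDIX A: TEMPERATURES BETWEEN $T_{\rm N}$ AND $2T_{\rm N}$

In this Appendix we prove Lemma 5. Fix $T\in(T_{\rm N},2T_{\rm N})$ and work with extended gadgets. Their fields have all exponential moments.

Let $\mathbb E_\kappa$ be the normalized average with weight $(1+t)^{-\kappa}$, and put $m_\kappa=\mathbb E_\kappa t$ and $q_\kappa=\mathbb E_\kappa t^2$. Consider two statements:

- $\mathsf P(\lambda)$: some extended gadget has $\mathbb E[he^{-\lambda h}]<0$.
- $\mathsf Q(\kappa)$: some extended gadget has $0\le m_\kappa<q_\kappa$.

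It suffices to prove $\mathsf Q(0)$, since the strict inequality $|m|<q$ survives the approximation of Lemma 2(a). We alternate between the two statements, lowering $\lambda$ each time.

**Step 1.** *If $0<\lambda<2$, $\kappa\ge0$ and $\lambda-1<\kappa<\lambda/2$, then $\mathsf P(\lambda)$ implies $\mathsf Q(\kappa)$.*

Put $\psi(y)=\tanh y\,(1-\tanh y)(1+\tanh y)^{-\kappa}$. The function $e^{\lambda y}\psi(y)$ is integrable. The substitution $p=(1+\tanh y)/2$ gives
$$
\begin{aligned}
\int_{\mathbb R}e^{\lambda y}\psi(y)\,dy
&=2^{-\kappa}\int_0^1(2p-1)\,p^{\lambda/2-\kappa-1}(1-p)^{-\lambda/2}dp\\
&=2^{-\kappa}\,\mathrm B\Big(\frac\lambda2-\kappa,\,1-\frac\lambda2\Big)\frac{\lambda-1-\kappa}{1-\kappa}<0,
\end{aligned}\tag{A1}
$$
where $\mathrm B$ is the beta function.

Let $h^{(n)}$ be the sum of $n$ independent copies of the variable $h$ in $\mathsf P(\lambda)$. By Fubini's theorem,
$$
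\int_0^\infty e^{\lambda b}\,\mathbb E\psi(h^{(n)}+b)\,db=\mathbb E\Big[e^{-\lambda h^{(n)}}\int_{h^{(n)}}^\infty e^{\lambda y}\psi(y)\,dy\Big].
$$
Under the normalized weight $e^{-\lambda h^{(n)}}$, the summands are independent with negative mean, so $h^{(n)}\to-\infty$. The right side, divided by $\mathbb Ee^{-\lambda h^{(n)}}$, therefore tends to (A1).

Hence $\mathbb E\psi(h^{(n)}+b)<0$ for some $n$ and some $b>0$. The extended gadget with $h=h^{(n)}+b$ thus has $m_\kappa<q_\kappa$. If $m_\kappa<0$, increase $b$ until $m_\kappa=0$. This is possible because $m_\kappa$ is continuous in $b$ and tends to one. Since $q_\kappa>0$, we obtain $\mathsf Q(\kappa)$.

**Step 2.** *If $\kappa>0$, then $\mathsf Q(\kappa)$ implies $\mathsf P(2\kappa)$.*

Put $L$ copies of the gadget in $\mathsf Q(\kappa)$ in series, with $x_0=S_0$, junction spins $x_1,\dots,x_{L-1}$, and $x_L=1$. After summation over its internal spins, copy $j$ has a weight proportional to $(1+t_jx_{j-1}x_j)/2$. With $Y=\prod_jt_j$, the total weights of $S_0=\pm1$ and the weight of $x_0=\dots=x_{L-1}=1$ are
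$$
z_\pm=\frac{1\pm Y}2,\qquad w=\prod_j\frac{1+t_j}2 .
$$

Let $\mathbb E^*$ be the normalized average with weight $(z_-/w)^\kappa$. Up to a positive factor, $\mathbb E^*\ln(z_+/z_-)$ equals
$$
\mathbb E_\kappa^{\otimes L}\big[(1-Y)^\kappa\operatorname{artanh}Y\big]=m_\kappa^L-\kappa q_\kappa^L+o(q_\kappa^L).
$$
Here we used $(1-Y)^\kappa=1-\kappa Y+O(Y^2)$ on $[-1,1]$, together with Lemma 1(a) under $\mathbb E_\kappa$. Fix $L$ so that this expression is negative. We can then choose a number $a$ with
$$
\mathbb E^*\ln(z_+/w)<a<\mathbb E^*\ln(z_-/w). \tag{A2}
$$

Put $n$ such series in parallel, and let $P_\pm$ and $P_0$ be the products of their weights $z_\pm$ and $w$. Add to $-\beta\tilde H$ the term
$$
\ln(1+e^{an})\prod_x\frac{1+x}2,
$$
where $x$ runs over $S_0$ and all junction spins. Apart from a constant, this is a sum of positive couplings. The new extended gadget satisfies
$$
e^{-2h}=\frac{P_-}{P_++e^{an}P_0},
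$$
and therefore
$$
\mathbb E[he^{-2\kappa h}]=e^{-\kappa an}\,\mathbb E[(P_-/P_0)^\kappa]\ \mathbb E^{*\otimes n}\big[h\,(1+e^{-an}P_+/P_0)^{-\kappa}\big].
$$
The factor $(1+e^{-an}P_+/P_0)^{-\kappa}$ lies in $[0,1]$. Under the starred product measure, it tends to one by (A2) and the law of large numbers. The same law gives
$$
\frac hn\to\frac12\big[a-\mathbb E^*\ln(z_-/w)\big]<0\qquad\text{in }L^1 .
$$
Thus $\mathbb E[he^{-2\kappa h}]<0$ for large $n$.

**Step 3.** *Iteration.* For a single bond, the mean of $h$ under the normalized weight $e^{-\lambda h}$ is $\beta(1-\lambda T_{\rm N}/T)$. Hence $\mathsf P(\lambda)$ holds for $T/T_{\rm N}<\lambda<2$.

Whenever $\mathsf P(\lambda)$ holds with $1\le\lambda<2$, take $\kappa$ to be the midpoint of $(\lambda-1,\lambda/2)$. Steps 1 and 2 give $\mathsf P(\lambda')$, where
$$
2-\lambda'=\tfrac32(2-\lambda).
$$
After finitely many repetitions we reach $\lambda\in[1/2,1)$. Step 1 with $\kappa=0$ then gives $\mathsf Q(0)$. ∎

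## APPENDIX B: FROM GADGETS TO LATTICES

In this Appendix we prove Lemma 8. Fix a small $\eta>0$, and choose $T_1>0$ with $|\mu|\le\eta$ for $T\ge T_1$. All estimates are uniform in $\gamma\in\Gamma$.

**A cutoff at high temperature.** Choose $L\ge2$ with $(\mathbb E\operatorname{sgn}\tilde J)^L\le\eta/4$. Let $R$ consist of one $L$-chain in parallel with $K$ chains of length $L+1$. This is a simple graph. Since chains have positive mean fields, for large $K$ we have
$$
\mathbb P(v_R\le0)\le\eta/4,\qquad M_R\ge1-\eta\quad(T\le T_1).
$$
Fix such a $K$. As $T\to\infty$, the quantity $T^{L-1}u_R$ tends to the product of the noisy couplings on the short chain. Hence $g_R\to(\mathbb E\operatorname{sgn}\tilde J)^L$. Since $|M_R|\le|g_R|+2\mathbb P(v_R\le0)$, we can fix $T_{\max}>T_1$ such that
$$
|M_R|\le\eta\qquad(T\ge T_{\max}).
$$

Apply the hypothesis with this $T_{\max}$. Approximating the weights by rationals and repeating gadgets, we obtain $G_1,\dots,G_k$ such that $k^{-1}\sum_jM_{G_j}$ lies within $\epsilon+\eta$ of $\mu$ on $\Theta$.

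**Removal of repeated and higher interactions.** For each occurrence of $A=\{i_1,\dots,i_p\}$ in a gadget, introduce new spins $y_0,\dots,y_p$ and replace $S_A$ by $y_0y_p$. The constraints
$$
y_{l-1}S_{i_l}y_l=1\qquad(l=1,\dots,p)
$$
imply $y_0y_p=S_A$. To enforce one constraint, add $K'$ new spins $w$, each with the two interactions $y_{l-1}S_{i_l}w$ and $wy_l$. All interactions are now distinct and involve two or three spins.

After summation over the $w$, each constraint carries the field of $K'$ parallel 2-chains. This field tends to $+\infty$ with $K'$, for both the original and the noisy couplings. Every configuration of the old spins has the same number of extensions satisfying all constraints. The fields $u$ and $v$ therefore converge to those of the old gadget. By (6), $M_G$ changes by at most $\eta$ on $\Theta$ when $K'$ is large.

To keep a pair gadget a pair gadget, we instead replace one spin $S_i$ of each interaction by a new spin $y$, and tie $y$ to $S_i$ by $K'$ parallel 2-chains. The same argument applies.

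**Spreading the terminal over most spins.** Let $B$ be the complete bipartite graph between spins $x_1,\dots,x_d$ and $n$ further spins $S'_j$. Regard it as a gadget between $x_1$ and any one $S'_j$. We claim that $M_B\ge1-\eta$ for $T\le T_1$, if $d$ is large and then $n$ is sufficiently large.

Summing over the $S'_j$ gives the configuration $x$ the effective energy
$$
-\sum_{j=1}^nT\ln2\cosh\Big(\beta\sum_l\tilde J_{jl}x_l\Big),
$$
understood as a limit at $T=0$. The inner sum is Gaussian, with mean $\sum_lx_l$ and variance independent of $x$. The mean of $T\ln2\cosh(\cdots)$ is therefore strictly increasing in $|\sum_lx_l|$.

By Chebyshev's inequality and compactness, the two aligned configurations lie below all others by a positive multiple of $n$, with probability tending to one. The Gibbs probability $\pi_n$ of nonalignment thus tends to zero for $T\le T_1$.

For large $d$, the event $\sum_l\tilde J_{jl}\ge1$ has probability close to one. On that event,
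$$
\langle x_1S'_j\rangle_T\ge\tanh(1/T_1)-2\pi_n .
$$
The same reasoning applies to the original ground state, and the claim follows.

**Assembly.** For each modified $G_j$, join its terminal through a copy of $R$ to the spin $x_1$ of a copy of $B$. The three parts are in series. Each of the $n$ further spins of that copy of $B$ therefore has overlap exactly $M_{G_j}M_RM_B$, at every temperature.

Take the disjoint union of these $k$ systems. For large $n$, the spins just described make up all but a fraction $\eta$ of the lattice. Hence
$$
\Big|M-M_RM_B\,\frac1k\sum_jM_{G_j}\Big|\le2\eta\qquad(T\ge0).
$$
For $T\le T_1$, the product $M_RM_B$ is within $2\eta$ of one. For $T_1\le T\le T_{\max}$, the average over $j$ is at most $\epsilon+3\eta$ in absolute value. For $T\ge T_{\max}$, we have $|M_R|\le\eta$. In all three ranges, $|M-\mu|\le\epsilon+6\eta$. Taking $\eta\le\epsilon/6$ completes the proof. ∎

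## REFERENCES

[1] T. Kadowaki and H. Nishimori, Phys. Rev. E **58**, 5355 (1998).

[2] N. Sourlas, Nature **339**, 693 (1989).

[3] P. Ruján, Phys. Rev. Lett. **70**, 2968 (1993).

[4] H. Nishimori, J. Phys. Soc. Jpn. **62**, 2973 (1993).

[5] N. Sourlas, Europhys. Lett. **25**, 159 (1994); Y. Iba, J. Phys. A **32**, 3875 (1999).

[6] H. Nishimori, *Statistical Physics of Spin Glasses and Information Processing: An Introduction* (Oxford University Press, 2001).

[7] N. Chancellor, S. Szoke, W. Vinci, G. Aeppli, and P. A. Warburton, "Maximum-entropy inference with a programmable annealer," arXiv:1506.08140.

[8] K. Nishimura, H. Nishimori, A. J. Ochoa, and H. G. Katzgraber, "Retrieving the ground state of spin glasses using thermal noise: Performance of quantum annealing at finite temperatures," Phys. Rev. E **94**, 032105 (2016).

[9] K. Nishimura and H. Nishimori, "Quantum annealing with a nonvanishing final value of the transverse field," arXiv:1708.00236.

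[10] M. E. Fisher, "Transformations of Ising models," Phys. Rev. **113**, 969 (1959).

[11] E. H. Fradkin and T. P. Eggarter, "Ising models with several phase transitions," Phys. Rev. A **14**, 495 (1976).

[12] A. D. Sokal, "Chromatic roots are dense in the whole complex plane," Combin. Probab. Comput. **13**, 221 (2004).

[13] G. De las Cuevas and T. S. Cubitt, "Simple universal models capture all classical spin physics," Science **351**, 1180 (2016).

[14] S. Morita, H. Nishimori, and P. Contucci, "Griffiths inequalities for the Gaussian spin glass," arXiv:cond-mat/0403625; P. Contucci and J. Lebowitz, "Correlation inequalities for spin glasses," arXiv:cond-mat/0612371.

[15] Y. R. Pei, "Vertical and reentrant ferromagnetic boundaries below the Nishimori point," arXiv:2609.37479.
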